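# The Price of Reliability in Online Scheduling with Immediate Decision

Claude

*Autonomous unpublished manuscript*

## Abstract

Latency-critical services need guarantees that hold in almost every run, not only on average. We study this requirement for online scheduling with immediate decision. Tasks with known rewards and lengths at most $L$ arrive at a fixed number $M$ of machines, and a rejected or preempted task is lost. Deterministic schedulers lose a factor of roughly $L^{1/M}$, whereas the optimal one-machine ratio in expectation is $\rho=O(\log L)$. We ask which ratio can be guaranteed with probability $1-\delta$ against an oblivious adversary. Let $\delta\le 1/2$ and $\Lambda=\log(1/\delta)$, and let $c>0$ be a small constant. For $M\ge2$ and $\Lambda\le L^{c/\log^*L}$, the optimal ratio is

$$\Theta\left(\rho+\left(\frac{\Lambda}{\log(2+\Lambda/\rho^{M-1})}\right)^{1/(M-1)}\right).$$

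For $M=1$ and $\Lambda\le c\rho$, it is $\Theta\big(\rho+(\rho/\delta)/\log(\rho/\delta)\big)$. For all smaller $\delta$, our bounds match within factors $O((\log2\Lambda)^{1/(M-1)})$ and $O(\Lambda)$, respectively. In particular, at failure probability $1/L$, the optimal ratio is $\Theta(L/\log L)$ on one machine but $O(\log L)$ on two.

## 1 INTRODUCTION

A streaming system often cannot queue its work. Each request is served at once or discarded, and interrupting a request destroys its value. Wang et al. [2026] study this model on $M$ machines with task lengths at most $L$. They give deterministic upper and lower bounds of order $L^{1/M}$, up to factors of $M$ and $\log L$, and use this ratio as the benchmark for their bandit algorithm.

Randomization reduces the loss to $O(\log L)$ in expectation [Canetti and Irani, 1998]. Wang et al. nevertheless favor deterministic schedulers, in part because service-level agreements require predictable behavior. The concern is justified for the standard randomized scheduler, which serves one random length class and may earn nothing in most runs. However, a service-level agreement usually tolerates a small failure probability $\delta$. How far does the $L^{1/M}$ bound improve under such an agreement?

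We answer this question for known rewards, an oblivious adversary and every fixed $M$. Write $\Lambda=\log(1/\delta)$, and let $\rho$ be the optimal one-machine ratio in expectation.

- **Limits of Reliable Scheduling.** For $M\ge2$ and $\Lambda\le L^{c/\log^*L}$, we prove the lower bound displayed in the abstract. Once $\Lambda\ge(\log L)^M$, it has order $(\Lambda/\log\Lambda)^{1/(M-1)}$. Without the restriction on $\Lambda$, we prove a slightly weaker bound, which reaches the deterministic ratio when $\Lambda\ge L^{1-1/M}\log L$.
- **A Matching Scheduler.** For $M\ge2$, we turn any scheduler that is competitive in expectation into one that is competitive with probability $1-\delta$. The result attains the first lower bound up to a constant. It keeps the ratio $O(\rho)$ for failure probabilities as small as $2^{-\rho^{M-1}}$.
- **The Value of a Second Machine.** On one machine, the cost of reliability is nearly linear in $1/\delta$ until it reaches the deterministic ratio. We determine its exact order for $\Lambda\le c\rho$. A second machine makes the cost at most logarithmic in $1/\delta$.

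## 2 RELATED WORK

**Deterministic Scheduling with Abandonment.** Without restrictions on lengths or rewards, the deterministic ratio is unbounded [Woeginger, 1994]. On one machine it is $\Theta(L/\log L)$; see Ting [2008] and Dürr et al. [2012], who treat more general models. Our adversary uses their device of opposing a long task with short tasks of geometrically growing reward. It also uses a ladder of lengths, as in Canetti and Irani [1998] and Wang et al. [2026]. Our deterministic upper bound combines the length classes of Wang et al. with the exponential priorities of Dürr et al., and we do not claim it as new.

**Guarantees in Expectation.** Canetti and Irani [1998] prove $\rho=\Omega(\sqrt{\log L/\log\log L})$ and $\rho=O(\log L)$. Our bounds are expressed through $\rho$ itself, so their tightness does not depend on its order of growth.

**Guarantees with High Probability.** Leonardi et al. [2001] study how well the profit of randomized call control can be concentrated. Komm et al. [2022] obtain high-probability guarantees for a class of minimization problems by restarting an algorithm as the optimum grows. We borrow this restarting idea. Their guarantee has an additive term and becomes strong as the optimal cost grows. Ours must be purely multiplicative, although one task may carry most of the optimum. Dinitz et al. [2024] study tail constraints for ski rental. We know of no earlier trade-off between ratio and failure probability for the present model.

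## 3 SETTING

**Online Scheduling with Immediate Decision.** Time is slotted. An instance $I$ is a finite set of tasks. Task $k$ occupies an interval $[b_k,e_k)$ of integer length between $1$ and $L$, where $L\ge2$, and has reward $r_k>0$. These data are revealed at time $b_k$, after the completions at that time. The task must start immediately on one of $M$ machines, and it pays only if it runs without interruption until $e_k$.

Let ALG and OPT denote the online and optimal offline rewards. For a set $X$ of tasks, its *value* $v(X)$ is the largest total reward of pairwise disjoint tasks in $X$. The function $v$ is monotone and subadditive, and $v(I)\le\mathrm{OPT}\le Mv(I)$.

**Reliable Competitive Ratio.** Let $R_M(L,\delta)$ be the infimum of all $R$ for which some randomized scheduler satisfies

$$\Pr[\mathrm{ALG}\ge\mathrm{OPT}/R]\ge1-\delta\qquad\text{on every instance.}$$

The instance is fixed before the coins are tossed. Our ratios are at least $1$, so they are the reciprocals of those in Wang et al. [2026]. Let $\rho=\rho(L)$ be the infimum of all $R$ for which some one-machine scheduler has $\mathbb E[\mathrm{ALG}]\ge v(I)/R$ on every instance.

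**Notation.** Logarithms are binary, and $\log^*$ is the iterated logarithm. Constants may depend on $M$ and on nothing else. For $0<\delta\le1/2$, put $\Lambda=\log(1/\delta)$ and

$$D=\frac{L^{1/M}}{\log L},\qquad G=\rho+\begin{cases}\dfrac{\rho/\delta}{\log(\rho/\delta)},&M=1,\\[3mm]\left(\dfrac{\Lambda}{\log(2+\Lambda/\rho^{M-1})}\right)^{1/(M-1)},&M\ge2.\end{cases}$$

## 4 WORST-CASE ANALYSIS WITH A FAILURE BUDGET

This section bounds what any randomized scheduler can guarantee.

**Theorem 4.1.** *For every $M$ there is a constant $c>0$ such that the following hold for all $L\ge2$ and $0<\delta\le1/2$.*

*(i) If $M=1$ and $\Lambda\le c\rho$, or if $M\ge2$ and $\Lambda\le L^{c/\log^*L}$, then $R_M(L,\delta)=\Omega(G)$.*

*(ii) In all cases, $R_M(L,\delta)=\Omega(\rho+\min\{D,G'\})$. Here $G'=1/(\delta\Lambda)$ for $M=1$, and $G'=(\Lambda/\log^2(2\Lambda))^{1/(M-1)}$ for $M\ge2$.*

*Proof sketch:* We construct an adaptive adversary that forces ratio $\Omega(q)$ and has few possible transcripts. An oblivious adversary can then guess the transcript.

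The adversary nests $M$ long tasks and offers short work inside them. If the scheduler keeps all the long tasks, it misses the short work. If it drops one, the adversary withdraws the work that would have justified the drop. For $M\ge2$, a transcript records about $q^{M-1}\log q$ drop times, each costing about $\log q$ bits. This gives part (ii).

Two changes give part (i). First, we make the tasks just inside the outermost task much more valuable. If the scheduler switches to one of them, it becomes the new outermost task. This removes the factor $\log q$ from the number of drop times, at the cost of $O(\log^*q)$ additional length scales. Second, we replace each shortest task by a random instance that is hard in expectation. Each drop time then costs only $O(\log(2q/\rho))$ bits. Appendix B contains the full proof.

## 5 RELIABLE SCHEDULING ALGORITHMS

This section gives schedulers that match Theorem 4.1(i).

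Fix a large integer $n$ and put $x=n\rho$. The main component is a *round*, a one-machine procedure with a reward target $\theta$. It first serves tasks worth at least $\theta$. At a random point it switches to the smaller tasks and serves them with independent copies of a scheduler that is competitive in expectation. The round is likely to fail only if it ends just after the switch, so its failure probability is $O(1/n)$.

A *collector* with $m$ machines and reward bound $u$ serves $m-1$ reward classes deterministically. Its last machine receives only rewards of at most $u/x^{m-1}$. If these small rewards matter, they fill many independent rounds.

**Algorithm 1** Guard and Collect (for $M\ge2$)

1. Machine $M$ always runs the task of largest reward among its current task and the new arrivals.
2. At each time $t$, compute the value $V(t)$ of all tasks released so far.
3. Whenever $i=\lfloor\log V(t)\rfloor$ changes, clear machines $1,\dots,M-1$. Start a new collector on them with $u=2^i/x$, and give it only the tasks of reward at most $u$.

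On one machine, the scheduler cannot both protect the largest task and collect. It therefore moves from one activity to the other after a random number of doublings of $V(t)$.

**Theorem 5.1.** *For every $M$, all $L\ge2$ and all $0<\delta\le1/2$, we have $R_M(L,\delta)=O(\min\{G,D\})$. The bound $O(D)$ is attained deterministically.*

*Proof sketch:* Suppose $M\ge2$. If some task is worth $\Omega(\mathrm{OPT}/x)$, machine $M$ suffices. Otherwise, a deterministic reward class suffices or the last collector machine completes $\Omega(x^{M-1})$ rounds. At least half of these rounds succeed, except with probability $n^{-\Omega(x^{M-1})}$. Appendix C contains the full proof, including the case $M=1$.

**Corollary 5.2.** *Fix $M$, and let $L\ge2$ and $0<\delta\le1/2$.*

*(a) In the ranges of Theorem 4.1(i), $R_M(L,\delta)=\Theta(G)$.*

*(b) If $M=1$ and $\delta\le1/L$, or if $M\ge2$ and $\Lambda\ge L^{1-1/M}\log L$, then $R_M(L,\delta)=\Theta(D)$.*

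*(c) In all cases, $\min\{G,D\}$ determines $R_M(L,\delta)$ within a factor $O(\Lambda)$ for $M=1$, and within a factor $O((\log2\Lambda)^{1/(M-1)})$ for $M\ge2$.*

*(d) $R_1(L,1/L)=\Theta(L/\log L)$ and $R_2(L,1/L)=O(\log L)$.*

*Proof.* Part (a) combines the two theorems. In (b), $G'=\Omega(D)$.

For (c), we may assume that $L$ is large and that (a) does not apply. If $M=1$, then $\Lambda>c\rho$, so $G=O(\rho+\Lambda G')$. If $M\ge2$, then $\rho=O(\log L)$ gives $\Lambda\ge\rho^{2(M-1)}$, so $G=O(\rho+(\log2\Lambda)^{1/(M-1)}G')$. Now apply Theorem 4.1(ii).

Part (d) follows from (b) and from $G\le\rho+\Lambda$ for $M=2$. □

## 6 DISCUSSION AND EXTENSION

**Determinism and predictability.** On one machine, the preference of Wang et al. [2026] for determinism has a formal justification: at failure probability $1/L$, randomization gains only a constant factor. On two or more machines, the same requirement is compatible with a logarithmic ratio.

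**Scope and remaining gaps.** Our guarantees are multiplicative and assume known rewards. We make no claim about additive regret under bandit feedback. We have not optimized the constants or their dependence on $M$. Between the ranges of Corollary 5.2(a) and (b), the exact order remains open, within the factors given in (c).

## 7 CONCLUSION

Against an oblivious adversary and for fixed $M\ge2$, the $L^{1/M}$ barrier is the price of demanding an extremely small failure probability. Before that barrier is reached, the additional cost of reliability is $(\log(1/\delta))^{1/(M-1)}$, up to factors polynomial in $\log\log(1/\delta)$. The exponent has a simple source: one machine must protect the most valuable task, and only the other $M-1$ can spread the remaining risk.

## A BASIC TOOLS

Each rule below controls one machine and chooses among its running task and the new arrivals.

**Maximum reward (MR)** chooses the largest reward. Once it has seen task $k$, it has completed or is running a task worth at least $r_k$.

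**Earliest finish (EF)** chooses the earliest end time within a prescribed class [Faigle and Nawijn, 1995]. Each task it completes ends no later than any class task released since its previous completion. Hence, if started at time $s$, it completes by time $t$ at least as many tasks as there are in any disjoint set of class tasks contained in $[s,t)$.

**Lemma A.1** (after Dürr et al. [2012]). *If all lengths lie in $[\ell,\lambda\ell]$ with $\lambda\ge2$, a deterministic one-machine scheduler has ratio $O(\lambda/\log\lambda)$.*

*Proof.* Put $\beta=\ln\lambda/(2\lambda\ell)$ and choose the task with the largest priority $r_k\exp(-\beta e_k)$. Charge each task $k$ to the first task $h$ completed after time $b_k$. The running priority never falls between completions, so $r_k\le r_h\exp(\beta(e_k-e_h))$.

Among disjoint tasks charged to $h$, at most one ends after $e_h$, and it does so by at most $\lambda\ell$. The other end times are at least $\ell$ apart. Their total reward is therefore at most

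$$r_h\left(\sqrt\lambda+\frac1{1-e^{-\beta\ell}}\right)\le r_h\left(\sqrt\lambda+1+\frac{2\lambda}{\ln\lambda}\right).\qquad\square$$

Assigning one length class to each machine, with $\lambda=\max\{2,L^{1/M}\}$, gives the deterministic ratio $O(D)$. Choosing a random length class with $\lambda=2$ gives expected one-machine ratio $O(\log(2L/\ell))$ for lengths in $(\ell/2,L]$. In particular, $\rho=O(\log L)$.

**Epochs.** Let $V(t)$ be the value of the tasks released by time $t$, inclusive. Slot $t$ belongs to *epoch* $i$ if $2^i\le V(t)<2^{i+1}$. Let $f$ be the final epoch, which lasts forever, so that $v(I)<2^{f+1}$. The *arrival value* of a time window is the value of the tasks released in it. The tasks released before epoch $f-1$ have value below $2^{f-1}$. By subadditivity,

$$\text{one of the epochs } f-1,\ f\text{ has arrival value greater than }2^{f-2}.\tag{1}$$

## B PROOF OF THEOREM 4.1

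### B.1 PROBES

An *$(a,p)$-probe of duration $\ell_0$* is a finitely supported distribution on instances inside $[0,\ell_0)$ with two properties:

- Every instance in its support has value at least $1$.
- Every $M$-machine scheduler earns more than $1/a$ from it with probability at most $p$.

One task of unit length and unit reward is a $(1,0)$-probe, which we call *trivial*.

**Lemma B.1.** *There are constants $c_1,\rho_0>0$ with the following property. If $\rho\ge\rho_0$ and $W\ge2$ satisfies $\log W\le c_1\rho$, then there is a $\big(\rho/(512M),1/(2W)\big)$-probe of duration at most $L/W$.*

*Proof.* Put $k=\lceil\rho^2\ln(2W)\rceil$ and $\ell=\lfloor L/(kW)\rfloor$. For large $\rho_0$, we have $\log(4kW)\le2c_1\rho$. Since $\rho=O(\log L)$, a small $c_1$ ensures $\ell\ge1$. It follows that $\log(2L/\ell)\le2c_1\rho$.

Let $\mathcal C$ be the finite set of instances inside $[0,\ell)$ that have at most one task per interval, rewards that are multiples of $1/\ell$, and value in $[1,16]$. Consider the zero-sum game between a one-machine scheduler and an instance in $\mathcal C$, with the earned reward as payoff. Let $\gamma$ be its value. We show that $\gamma\le256/\rho$.

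An optimal strategy earns at least $\gamma$ in expectation on every instance inside $[0,\ell)$ with value in $[2,16]$. Indeed, it can keep the best task per interval and round rewards down, which reduces the value by at most $1$.

Now take an arbitrary instance $X$ inside $[0,\ell)$, with largest reward $r_{\max}$. In each epoch $i$, run a new copy of this strategy with rewards multiplied by $2^{3-i}$. The epoch given by (1) has scaled value in $[2,16]$. Stopping its copy loses at most one task, so the expected reward is at least $\gamma v(X)/32-r_{\max}$. An equal mixture with MR earns at least $\gamma v(X)/64$.

For a general instance, cut time into windows of length $\ell$ with a uniformly random offset. Each task of length at most $\ell/2$ lies inside a window with probability at least $1/2$. These tasks can thus be served with expected ratio $128/\gamma$. Mixing equally with the scheduler for longer tasks from Appendix A gives

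$$\rho\le\max\{256/\gamma,\ O(\log(2L/\ell))\}.$$

The second term is below $\rho$ when $c_1$ is small. Hence $\gamma\le256/\rho$.

By the minimax theorem, some distribution on $\mathcal C$ holds every one-machine scheduler to expected reward $256/\rho$. Applied to each machine, it holds $M$ machines to $256M/\rho$. Concatenate $k$ independent samples and divide all rewards by $k$. The result has value at least $1$ and duration $k\ell\le L/W$.

Each sample yields between $0$ and $16M/k$, with conditional mean at most $256M/(k\rho)$. By the Azuma–Hoeffding inequality, the total exceeds $512M/\rho$ with probability at most $e^{-k/\rho^2}\le1/(2W)$. □

### B.2 NESTED PHASES

Fix a deterministic scheduler, a power of two $q\ge2$, and an $(a,p)$-probe of duration $\ell_0$ with $1\le a\le q$. Put $B=4q\log q$ and $\ell_m=B^m\ell_0$. The adversary runs *phases*. Each phase $P$ has a level, a scale $w(P)$ and a nominal value $\nu(P)$.

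A **level-0 phase** of scale $w$ is a new independent sample of the probe, with rewards multiplied by $w$. Its nominal value is $w$.

A **level-$m$ phase** of scale $w$, for $m\ge1$, has a window of length $\ell_m$. It releases an *anchor* of reward $w$ spanning this window. It then runs level-$(m-1)$ phases, its children, in consecutive subwindows of length $\ell_{m-1}$. If $S$ is the total nominal value of its children so far, the next child has scale

$$\varepsilon_m\max\{w,S\},\qquad\text{where }\varepsilon_1=a/q\text{ and }\varepsilon_m=1/q\text{ for }m\ge2.$$

When the phase closes, its nominal value is $\max\{w,S\}$.

During every probe, one anchor of each level $1,\dots,M$ will be open. For $M\ge2$, Section B.3 supplies the level-$M$ anchor. The adversary inspects the last slot of each probe and closes phases as follows.

- If some open anchor is not running, the highest such phase closes as *dropped*. All open phases below it, including the probe, close as *aborted*.
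- Otherwise only the probe closes. It has paid nothing, since the anchors occupied all machines throughout it.
- Next, consider a phase that remains open although its child has just closed. If $S\ge qw$, it closes as *saturated*, and this test is repeated at its parent. Otherwise it starts another child in its next subwindow.

Each child increases $S$ by at least $\varepsilon_m\max\{w,S\}$. Since $\log(1+\varepsilon_m)\ge\varepsilon_m$, the number of children is at most

$$\lceil1/\varepsilon_m\rceil+\lceil(\log q)/\varepsilon_m\rceil\le4(\log q)/\varepsilon_m\le B.\tag{2}$$

Thus the children fit into the window. By induction, the tasks of $P$ and its descendants have value at least $\nu(P)$.

Call a run *good* if no probe of scale $w$ pays more than $w/a$.

**Lemma B.2.** *In a good run, let $P$ have level $m\ge1$. The reward earned from $P$ and its descendants, excluding the anchor of $P$ if $P$ is aborted, is at most $m\nu(P)/q$.*

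*Proof.* A dropped anchor pays nothing, and neither does a probe that is not aborted. The anchor of a saturated phase $Q$ pays at most $\nu(Q)/q$, which we charge to $Q$. The anchor or probe of an aborted child of $Q$ also pays at most $\nu(Q)/q$, which we again charge to $Q$.

A phase has at most one aborted child, and a saturated phase has none. Thus each phase is charged at most once. At each of the levels $1,\dots,m$, the nominal values sum to at most $\nu(P)$. □

**Lemma B.3.** *Let $P$ have level $m$ with $1\le m\le M-1$, and put $\zeta(P)=\log(2\nu(P)/w(P))$. Then $\nu(P)\le(m+1)q\,w(P)$. Moreover, $P$ contains $O(q^{m-1}\zeta(P))$ phases of positive level, including itself, and $O((q/a)q^{m-1}\zeta(P))$ probes.*

*Proof.* Write $w=w(P)$. Before the last child, $S<qw$. That child has nominal value at most $aw\le qw$ if $m=1$, and scale at most $w$ if $m\ge2$. The first claim follows by induction.

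Group the children by the value of $\lfloor\log(\max\{w,S\}/w)\rfloor$ at their start. There are at most $\zeta(P)$ groups. In group $i$, all scales are at least $\varepsilon_m2^iw$, and the nominal values of all children but the last sum to less than $2^{i+1}w$. The last child $Q$ has $\nu(Q)/w(Q)=1$ if $m=1$, and $\nu(Q)/w(Q)\le Mq$ otherwise. Therefore

$$\sum_{Q\text{ child of }P}\frac{\nu(Q)}{w(Q)}=O\big(\zeta(P)/\varepsilon_m\big).\tag{3}$$

For $m=1$, this counts the probes. For $m\ge2$, every level-$j$ phase within a child $Q$, where $j\ge1$, has nominal value at least $q^{-(m-1-j)}w(Q)$. Every probe within $Q$ has nominal value at least $(a/q)q^{-(m-2)}w(Q)$. At any one level these values sum to at most $\nu(Q)$. Both counts now follow from (3). □

### B.3 THE OUTERMOST LEVEL

For $M=1$, the adversary runs one level-1 phase of scale $1$. Put $W=B$. In a good run, Lemma B.2 gives $\mathrm{ALG}\le\mathrm{OPT}/q$.

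For $M\ge2$, fix a nondecreasing function $\phi:[1,\infty)\to[1,\infty)$ with $\phi(s)\le\max\{1,s/2\}$. Let $d$ be the least number of iterations of $\phi$ that takes $q$ to $1$. Put

$$H=\sum_{j=0}^{\log q}\frac1{\phi(2^j)},\qquad W=B^{M-1+d}.$$

The level-$M$ anchor is called the *guard*, and its reward is denoted by $g$. The first guard has reward $1$ and length $W\ell_0$. The phases of level $M-1$ are called *top phases*. Let $S$ be their total nominal value so far, and define

$$U=\max\{1,S\},\qquad s=qg/U.$$

The adversary proceeds as follows.

1. If $s\le1$, it stops releasing tasks.
2. Otherwise it runs a top phase of scale $U\phi(s)/q$.
3. If an inspection finds that the guard is not running, the top phase is aborted and its anchor is *promoted* to be the new guard.
4. When the top phase has closed, the adversary updates $S$ and returns to step 1.

To leave room for promotions, we lengthen the top anchors. The $i$-th guard has length $B^{d-i+1}\ell_{M-1}$. For $i\le d$, it is cut into $B$ equal windows. The first window is skipped, and its top phases use the following windows in order. A top anchor spans its whole window, while its descendants use only the first $\ell_{M-1}$ slots. After a promotion, those descendants lie in the skipped window.

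This construction is well defined. A promotion replaces $g$ by $g\phi(s)/s\le g$ and leaves $s$ at most $\phi(s)$. Thus $g$ and $s$ never increase, and the adversary stops after at most $d$ promotions. Also, a top phase starts only if $S<q$, and it increases $S$ by at least $U/q$. As in (2), there are at most $2q\log q\le B-1$ top phases.

**The ratio.** Every guard except the last has been dropped. The last is worth at most $U/q$, with $U$ taken at the end. Every aborted top anchor becomes a guard, so Lemma B.2 gives $\mathrm{ALG}\le MU/q$ in a good run.

Each promotion at least halves $g$, except possibly one with $\phi(s)=1$, which ends the construction. The promoted anchors therefore have total reward at most $1$. Take an optimal disjoint set from each top phase, omitting promoted anchors. These sets are mutually disjoint and have total reward at least $S-1$. The first guard alone is worth $1$. Hence $\mathrm{OPT}\ge U/2$, and a good run satisfies

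$$\mathrm{ALG}\le(2M/q)\,\mathrm{OPT}.\tag{4}$$

**The number of phases.** Group the top phases by $j=\lfloor\log s\rfloor$ at their start. Within a group, $U$ stays below twice its first value $U_0$, because $g$ never increases. All scales in the group are at least $U_0\phi(2^j)/q$. The nominal values of all its phases but the last sum to less than $2U_0$.

Since $\log(2y)\le2y$, these phases contribute at most $4q/\phi(2^j)$ to $\sum_P\zeta(P)$. The last phase contributes at most $\log(2Mq)$. As $H\ge1$, we obtain

$$\sum_{P\text{ top}}\zeta(P)=O(qH+\log^2(2q))=O(qH).$$

By Lemma B.3, there is an integer $N=O(q^{M-1}H)$ such that every run has at most $N$ phases of positive level and at most $Nq/a$ probes.

### B.4 GUESSING THE TRANSCRIPT

**Proposition B.4.** *Suppose $W\ell_0\le L$ and $pW\le1/2$. For every randomized scheduler, there is an instance on which (4) holds with probability at least*

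$$\frac{a}{8q\log q}\quad\text{if }M=1,\qquad\qquad 2^{-O(q^{M-1}H\log(2q/a))}\quad\text{if }M\ge2.$$

*Proof.* The *transcript* of a run is its ordered forest of phases, with the promoted phases marked. It determines all scales and windows. Together with the sequence of probe samples, it therefore determines the instance. All lengths are at most $W\ell_0\le L$.

Let $\mathcal F$ be the set of possible transcripts over all schedulers and samples. For $M=1$, inequality (2) gives $|\mathcal F|\le4(q/a)\log q$. For $M\ge2$, there are at most $4^N$ forests formed by the positive levels and at most $2^N$ markings. The numbers of probes below the level-1 phases can be chosen in at most

$$\binom{N+\lfloor Nq/a\rfloor}{N}\le(6q/a)^N$$

ways. Thus $|\mathcal F|\le(48q/a)^N$.

Fix the scheduler's coins. Each probe is independent of the past, and no other task arrives during it after its first slot. Conditional on the past, the scheduler's treatment of the probe is therefore an online scheduler for that probe, and the bound $p$ applies. There are at most $W$ probes, so the run is good with probability at least $1/2$.

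Consequently, with probability at least $1/2$ over the samples, some transcript in $\mathcal F$ defines an instance satisfying (4). Now choose the transcript uniformly, independently of the samples and coins. Then (4) holds with probability at least $1/(2|\mathcal F|)$. By averaging, some fixed transcript and samples achieve this probability over the coins alone. □

### B.5 CHOICE OF PARAMETERS

Whenever the probability in Proposition B.4 exceeds $\delta$, we have $R_M(L,\delta)\ge q/(2M)$. Also,

$$R_M(L,\delta)\ge\rho/(2M).\tag{5}$$

Indeed, one machine can simulate a uniformly random machine of a scheduler that succeeds with probability at least $1/2$.

Below, $\eta>0$ is a sufficiently small constant.

**Part (ii).** Use the trivial probe. For $M\ge2$, take $\phi\equiv1$, so that $d=1$ and $H=\log(2q)$. For every $M$, we then have $W=(4q\log q)^M$.

Let $q$ be the largest power of two not exceeding $\eta\min\{D,G'\}$. If $q<2$, the claim follows from (5). Otherwise $q\le\eta D$ gives $W\le L$. The bound $q\le\eta G'$ gives $q\log q\le\eta/\delta$ for $M=1$, and $q^{M-1}\log^2(2q)\le\eta\Lambda$ for $M\ge2$. Thus the probability in Proposition B.4 exceeds $\delta$.

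**Part (i).** Write $G=\rho+y$, and let $q$ be the largest power of two not exceeding $\eta y$. If $q<2\rho$, then (5) suffices. Assume therefore that $q\ge2\rho$.

*Suppose $M=1$.* Since $q\le\rho/\delta$, we have $\log W=O(\log\rho+\Lambda)$. For small $c$, the hypothesis $1\le\Lambda\le c\rho$ makes $\rho$ large and gives $\log W\le c_1\rho$. Lemma B.1 then supplies a probe with $a=\rho/512\in[1,q]$. Since $q\log q\le\eta\rho/\delta$, the probability in Proposition B.4 is at least $\delta/(4096\eta)>\delta$.

*Suppose $M\ge2$.* Take $\phi(s)=\max\{1,\tfrac14\log^2s\}$, which satisfies the requirements of Section B.3. Then $H<5$. Also $d=O(\log^*q)$, because $\phi(\phi(s))\le\log s$ for large $s$. Hence $\log W=O(\log q\,\log^*q)$. Let $\rho_1$ be a large constant, independent of $\eta$.

- If $q\ge\rho^2$ or $\rho\le\rho_1$, use the trivial probe. Since $q\le\Lambda\le L^{c/\log^*L}$, a small $c$ gives $W\le L$.
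- Otherwise $\log W=O(\log\rho\,\log^*\rho)\le c_1\rho$. Use the probe from Lemma B.1, for which $a=\rho/(512M)\in[1,q]$.

In both cases, $\log(2q/a)=O(\log(2q/\rho))$. Put $z=\Lambda/\rho^{M-1}$. Since $1\le y/\rho\le z$, we have

$$q^{M-1}\log(2q/\rho)\le\eta\,y^{M-1}\cdot2\log(2+z)=2\eta\Lambda.$$

The probability in Proposition B.4 again exceeds $\delta$. Together with (5), this proves part (i). □

## C PROOF OF THEOREM 5.1

Appendix A proves the bound $O(D)$, so it remains to prove $O(G)$. Fix a one-machine scheduler $A$ with expected ratio at most $2\rho$. Let $n\ge256$ be an integer, and put $x=n\rho$ and $K=5000M$.

### C.1 BLOCKS, TRIALS AND ROUNDS

Consider a class of tasks with rewards at most $u$. A *$y$-block* starting at time $s$ ends at the first time $t$ when the class tasks contained in $[s,t)$ have value at least $y$. The next block starts at $t$. These boundaries are known online and depend only on the instance and the starting time.

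A disjoint set of tasks released in $[s,t)$ contains at most one task that ends after time $t-1$. Therefore, within the class,

$$\text{every complete or incomplete }y\text{-block has arrival value below }y+u.\tag{6}$$

A *trial* with target $\theta$ serves tasks of reward below $\theta$. It chooses one of two policies by a fair coin:

- Run EF on the tasks of reward greater than $\theta/\rho$.
- Cut the tasks of reward at most $\theta/\rho$ into $4\theta$-blocks. Run an independent copy of $A$ in each block, and clear the machine when the block ends.

**Lemma C.1.** *Suppose the tasks of reward below $\theta$ contained in $[s,t)$ have value at least $500\rho\theta$. A trial started at $s$ earns at least $\theta$ by time $t$ with probability at least $1/4$.*

*Proof.* One of the two classes has value at least $250\rho\theta$. If it is the first, EF completes at least $250\rho$ tasks and earns at least $\theta$.

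Otherwise, (6) shows that at least $50\rho-1\ge49\rho$ blocks end by time $t$. The rewards earned in these blocks are independent and lie in $[0,5\theta]$. Clearing the machine loses at most one task, so each has mean at least $4\theta/(2\rho)-\theta/\rho=\theta/\rho$. Their sum has mean $\mu\ge49\theta$ and variance at most $5\theta\mu$. By Chebyshev's inequality, it is below $\theta$ with probability at most $20\theta/\mu<1/2$.

In either case, the appropriate policy is chosen with probability $1/2$. □

We now define a *round* with target $\theta$. Call a task *heavy* if its reward is at least $\theta$, and *light* otherwise. The round starts at time $s$ with the machine idle or running a heavy task. Cut the light tasks into $500\rho\theta$-blocks, starting at $s$. The round ends at the first time $t$ when the $n$-th block ends or some heavy task is contained in $[s,t)$.

The scheduler draws $\tau$ uniformly from $\{1,\dots,n\}$. Before block $\tau$, it runs EF on heavy tasks. In each block from $\tau$ onward, it clears the machine and runs an independent trial.

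**Lemma C.2.** *(a) If the round ends, or if it starts with a heavy task running and is never interrupted, then it earns at least $\theta$ with probability at least $1-4/n$.*

*(b) If all arriving rewards are at most $u$, a complete or incomplete round has arrival value at most $501x\theta+u$.*

*Proof.* Let $k$ be the number of blocks completed during the round. This number does not depend on the coins.

If $\tau>k+1$, then $k<n$ and EF runs throughout. Under either hypothesis of (a), it completes a heavy task. If $\tau\le k+1$, Lemma C.1 bounds the failure probability by $(3/4)^{k+1-\tau}$. Averaging over $\tau$ gives at most $4/n$.

For (b), the light tasks arrive in at most $n$ blocks and contribute at most $501n\rho\theta$, by (6). No two heavy arrivals in the round are disjoint, since the earlier one would have ended the round before the later one arrived. They contribute at most $u$. □

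### C.2 THE COLLECTOR

A *collector* has $m\le M$ machines and a reward bound $u$. For $j<m$, machine $j$ runs EF on the rewards in $(u/x^j,\,u/x^{j-1}]$. Put $u'=u/x^{m-1}$. Machine $m$ serves the rewards of at most $u'$ in consecutive independent rounds with target $u'/x$, starting each round idle.

**Lemma C.3.** *Start a collector at the beginning of a window in which all arriving rewards are at most $u$. If the window has arrival value at least $V\ge Ku$, the collector earns at least $V/(Kx)$ within it, except with probability at most $n^{-x^{m-1}V/(Ku)}$.*

*Proof.* One of the $m$ classes has arrival value at least $V/m$.

Suppose it is class $j<m$. At least $Vx^{j-1}/(mu)\ge2$ disjoint class tasks arrive, and all but at most one end within the window. EF therefore earns at least $V/(2mx)$.

Suppose it is class $m$. By Lemma C.2(b), each round has arrival value at most $502u'$. The number $k$ of complete rounds does not depend on the coins, and

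$$k\ge\frac{V}{502mu'}-1\ge\frac{V}{1004mu'}.$$

By Lemma C.2(a), more than half of them fail with probability at most $2^k(4/n)^{k/2}\le n^{-k/4}$. Otherwise the reward is at least $ku'/(2x)\ge V/(2008mx)$. Both bounds imply the claim. □

### C.3 TWO OR MORE MACHINES

Run Algorithm 1 with $n\ge4K$. If some reward exceeds $2^{f-1}/x$, machine $M$ earns at least $v(I)/(4x)$.

Otherwise, the collectors of epochs $f-1$ and $f$ receive all tasks released in their epochs. Apply Lemma C.3 to the epoch given by (1), with $m=M-1$ and $V=2^{f-2}$. Here $V/u\ge x/4$. Hence

$$\Pr\left[\mathrm{ALG}<\frac{\mathrm{OPT}}{8KMx}\right]\le n^{-x^{M-1}/(4K)}.$$

The right side is at most $\delta$ if $n^{M-1}\log n\ge4Kz$, where $z=\Lambda/\rho^{M-1}$. Take $n=\lceil CG/\rho\rceil$ for a large constant $C$. The condition is immediate for bounded $z$. For large $z$, we have

$$n\ge C\big(z/\log(2+z)\big)^{1/(M-1)}\ge z^{1/M},$$

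so $n^{M-1}\log n\ge Cz/(2M)$. The ratio is therefore $O(x)=O(G)$.

### C.4 ONE MACHINE

Take $n\ge4K^2$ and put $J=\lfloor\frac12\log x\rfloor$. Draw $\sigma$ uniformly from $\{1,\dots,J\}$ once, at the start. Call a task released in epoch $i$ *big* if its reward is at least $2^i/\sqrt x$. Whenever a big task arrives, say in epoch $j$, the scheduler replaces its current plan by the following one.

1. Run MR through epoch $j+\sigma-1$.
2. In epoch $j+\sigma$, run one round with target $\theta=2^{j+\sigma}/(2000x)$. Keep the running task at its start if that task is heavy.
3. In every later epoch $i$, run a new one-machine collector with $u=2^i/\sqrt x$.

The best task of the first nonempty slot is big. From now on, let $j$ be the epoch of the last big task. Both $j$ and $f$ depend only on the instance.

In one slot, $V(t)$ increases by at most the largest arriving reward. Thus, just before an epoch $i>j$ starts, $V(t)$ is at least $2^i(1-1/\sqrt x)\ge\frac34\,2^i$. No epoch after $j$ is therefore skipped, and subadditivity shows that

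$$\text{every epoch } i\text{ with }j<i<f\text{ has arrival value at least }2^{i-1}.\tag{7}$$

We distinguish three cases.

**Case 1: $f<j+\sigma$.** MR is never interrupted after the last big task. It earns at least $2^j/\sqrt x\ge2^f/x$.

**Case 2: $f\in\{j+\sigma,\,j+\sigma+1\}$.** This case has probability at most $2/J$. Since $\theta\le2^j/\sqrt x$, MR has completed or is running a heavy task when the round starts. If it has completed one, we are done.

Otherwise, note that the round is not interrupted. This is clear if $f=j+\sigma$. If $f=j+\sigma+1$, Lemma C.2(b) bounds its arrival value within epoch $j+\sigma$ by

$$2^{j+\sigma}\left(\frac{501}{2000}+\frac1{\sqrt x}\right)<2^{j+\sigma-1}.$$

By (7), it must end within that epoch. Lemma C.2(a) now gives reward at least $\theta\ge2^{f-1}/(2000x)$, except with conditional probability $4/n$.

**Case 3: $f\ge j+\sigma+2$.** Apply (7) and Lemma C.3 to epoch $f-1$, with $V=2^{f-2}$ and $V/u=\sqrt x/2\ge K$. The collector earns at least $2^{f-2}/(Kx)$, except with probability $n^{-\sqrt x/(2K)}$.

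Altogether, the scheduler earns at least $\mathrm{OPT}/(8Kx)$, except with probability

$$\frac8{nJ}+n^{-\sqrt x/(2K)}=O\left(\frac{\rho}{x\log x}\right).$$

Take $n=\lceil CG/\rho\rceil$ for a large constant $C$. Then $x\ge C(\rho/\delta)/\log(\rho/\delta)$, so this probability is at most $\delta$. The ratio is $O(x)=O(G)$, which completes the proof. □
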